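\documentclass{scrartcl}
\usepackage[left=2.3cm,right=2.3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Optimal and Closed-form Weights for Unfolded Deconvolution with a Random Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\itshape
In this paper we determine how much is lost by the closed-form weights of analytical learned block ISTA (ALBISTA) in convolutional Multiple Measurement Vector (MMV) problems. The convergence theory of this network asks for weights of minimal cross coherence, whereas the weights in use minimize a Frobenius norm. For a circular convolution of length $n$ which passes about $m$ random frequencies, we find both coherences to leading order whenever $m/\log n\to\infty$ and $m/n$ stays away from one. The optimum is $\sqrt{\Lambda(m/n)/m}$ with an explicit function $\Lambda$, and the closed form gives $\sqrt{2(1-m/n)\log n/m}$. Hence the closed form is asymptotically optimal exactly when $m=n^{o(1)}$. At a fixed compression rate it loses a factor of order $\sqrt{\log n}$ in the sparsity which can be recovered without false positives, however the step sizes and thresholds are trained. Nearly optimal weights can be computed with $\mathcal O(\log n)$ fast Fourier transforms. The results extend to images and to Walsh--Hadamard measurements, and they give the sharp constant in a verifiable recovery condition of Juditsky and Nemirovski. Finally, we compare the formula with published experiments.
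\end{abstract}

\section{Introduction}
This paper relates the weights of unfolded thresholding networks to an extremal problem for trigonometric polynomials with random spectrum, and solves that problem to leading order. Gregor and LeCun \cite{GL} turned the iterative shrinkage thresholding algorithm (ISTA) into a trainable network. Chen et al.\ \cite{CLWY} proved linear convergence in terms of a generalized mutual coherence, and Liu et al.\ \cite{ALISTA} observed that the weights can then be fixed before training. Hauffen, Jung and M\"ucke \cite{HJM} carried this over to block-sparse and MMV problems. In \cite{ALISTA,HJM} the theorems concern a minimizer of the coherence, but the networks are run with the minimizer of a Frobenius norm. For a rank-deficient circular convolution, \cite{HJM} identifies the latter as a rescaled pseudo-inverse filter and tests it on a random filter with three quarters of its Fourier coefficients removed. We ask how far this closed form is from the optimum that it replaces.

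The optimum also appears in the verifiable conditions for $\ell_1$-recovery of Juditsky and Nemirovski \cite{JN}. For $m\le n/2$ random rows of a Fourier or Hadamard matrix, Juditsky, K{\i}l{\i}n\c{c} Karzan and Nemirovski \cite{JKN} placed it between $1/(2\sqrt m)$ and $\mathcal O(\sqrt{\log n/m})$. Alon's rank bound \cite{Alon} improves the lower estimate when $m=n^{o(1)}$. The order $\sqrt{\log(en/m)/m}$, which we shall find, is familiar from the widths of octahedra \cite{Kashin} and from discrepancy theory \cite{Spencer}, where the subspace or the signs may be chosen. For a given random spectrum, to our knowledge, neither the order nor the constant was known.

The closest work in method concerns the Lov\'asz number of random circulant graphs, another linear program with a random spectrum. Bandeira et al.\ \cite{BBD} determined it up to a factor $\sqrt{\log\log n}$. Chen, Hu, Hu, Wang and Yang \cite{CHH} recently obtained the sharp constant at density $1/2$ from a Gaussian limit for sums indexed by trees. For $m$ proportional to $n$ we use the same mechanism. We also need to turn mean-square approximations into uniform ones, and a separate argument covers $m=o(n)$.

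\subsection{Convolutional MMV Problems}
We observe $y^l=k\circledast x^l$ for $l=1,\dots,d$, where the signals $x^l\in\R^n$ have a common support of size at most $s$. With $K=\mathrm{circ}(k)$ and $D=K\otimes I_d$ this reads $y=Dx$, where $x$ consists of blocks $x[t]\in\R^d$, $t\in\Z_n$. The corresponding column blocks of $D$ are $D[t]$. We write
\[
\chi_\omega(t)=e^{2\pi i\omega t/n},\qquad \hat u(\omega)=\sum_t u(t)\overline{\chi_\omega(t)} .
\]
The \emph{spectrum} of the filter is the set $\Omega=\{\omega:\hat k(\omega)\ne0\}$. It is a union of \emph{classes} $\{\omega,-\omega\}$. Let $V_\Omega$ be the space of real vectors whose Fourier transform vanishes outside $\Omega$, let $P$ be the orthogonal projection onto it, and let $e_0$ be the unit impulse at $0$.

ALBISTA \cite{HJM} with weight matrix $B$ is the iteration
\begin{equation}\label{albista}
x^{(j+1)}=\eta_{\alpha^{(j)}}\big(x^{(j)}-\gamma^{(j)}B^T(Dx^{(j)}-y)\big),\qquad x^{(0)}=0,
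\end{equation}
where $\eta_\alpha$ multiplies each block $z$ by $(1-\alpha/\|z\|_2)_+$. On $\R^n$, $\eta_\alpha$ denotes entrywise soft thresholding.

\subsection{Optimal and Closed-form Weights}
\begin{definition}[\cite{HJM}]
The generalized mutual block-coherence $\tilde\mu_b(D)$ is the infimum of $\max_{t\ne t'}\frac1d\|B[t]^TD[t']\|_2$ over all $B$ with $B[t]^TD[t]=I_d$ for every $t$.
\end{definition}
The next lemma combines the Kronecker reduction of \cite[Theorem 4]{HJM} with the translation argument of \cite[Appendix B]{JKN}.

\begin{lemma}\label{reduction}
For every $d$ and every $k\neq0$,
\begin{equation}\label{lp}
d\,\tilde\mu_b(K\otimes I_d)=\mu_*(\Omega):=\min\Big\{\max_{t\ne0}|f(t)|:\ f\in V_\Omega,\ f(0)=1\Big\}.
\end{equation}
For each feasible $f$ there is a matrix $B=\mathrm{circ}(b)\otimes I_d$ with $B[t]^TD[t']=f(t'-t)I_d$.
\end{lemma}
Thus $\mu_*$ is the lowest peak sidelobe which any filter applied to the observations can achieve. The closed form of \cite{HJM} is $B_F=\mathrm{circ}(b)\otimes I_d$, where $\hat b=n/(|\Omega|\,\overline{\hat k})$ on $\Omega$ and $\hat b=0$ elsewhere. It corresponds to the feasible vector of least $\ell_2$-norm,
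\[
f_F=\frac n{|\Omega|}Pe_0,\qquad\text{with coherence}\qquad \mu_F(\Omega):=\max_{t\ne0}|f_F(t)| .
\]

\section{The Coherence of a Random Convolution}
In this section we state the results. All proofs are given in the appendices.

\subsection{Sharp Asymptotics}
A \emph{random spectrum of density $\delta$} contains each class independently with probability $\delta$. The non-zero values of $\hat k$ are arbitrary.

\begin{assumption}\label{ass}
$\Omega$ is a random spectrum of density $\delta=\delta_n$ with $\limsup\delta_n<1$, and the expected rank $m=\delta n$ satisfies $m/\log n\to\infty$.
\end{assumption}

\begin{definition}
Let $Z$ be a standard normal variable. For $0<\delta<1$ we define $\tau$, $\ell$ and $\Lambda$ by
\[
\Prob(|Z|>\tau)=\delta,\qquad \ell=\E|\eta_\tau(Z)|=\sqrt{2/\pi}\,e^{-\tau^2/2}-\delta\tau,\qquad \Lambda(\delta)=\frac{\delta\tau}{\ell}.
\]
\end{definition}
For example, $\Lambda(1/2)\approx1.13$ and $\Lambda(1/4)\approx2.32$. As $\delta\to0$ we have $\ell\sim\delta/\tau$, and therefore $\Lambda(\delta)\sim2\log(1/\delta)$.

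\begin{theorem}\label{main}
Under Assumption \ref{ass},
\[
\mu_*(\Omega)=(1+o_P(1))\sqrt{\frac{\Lambda(\delta)}m},\qquad
\mu_F(\Omega)=(1+o_P(1))\sqrt{\frac{2(1-\delta)\log n}m}.
\]
\end{theorem}
Here $o_P$ and $\mathcal O_P$ are orders in probability. We write w.h.p.\ for ``with probability tending to one''. Note that $m/\log n\to\infty$ is exactly the condition under which the right-hand sides tend to zero.

For fixed $\delta$ the optimum has no logarithmic factor. At the rate $\delta=1/4$ used in \cite{HJM} it is about $1.76$ times the Welch value $\sqrt{(1-\delta)/m}$. For $\delta\to0$ the theorem gives
\[
\frac{\mu_F}{\mu_*}=(1+o_P(1))\sqrt{\frac{\log n}{\log(n/m)}} .
\]
So the closed form is asymptotically optimal if and only if $m=n^{o(1)}$. The loss becomes far larger if a band of low frequencies is passed as well, and this settles the worst case up to a constant.

\begin{corollary}\label{worst}
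Every spectrum satisfies $\mu_F\le\sqrt{n-1}\,\mu_*$. For all large $n$ there is a spectrum with $\mu_F\ge0.21$ and $\mu_*\le1.51/\sqrt n$.
\end{corollary}

\subsection{Consequences for ALBISTA}
The guarantees in \cite{ALISTA,HJM} assert convergence \emph{without false positives}, which means that every iterate is supported on the block-support of the signal. For this property the gap in Theorem \ref{main} is a gap between the networks themselves.

\begin{theorem}\label{network}
Fix $\delta,\epsilon\in(0,1)$. W.h.p.\ the following holds for all $d\ge1$ and $M>0$.
\begin{enumerate}
\item[(a)] Let $s\le\frac{1-\epsilon}2\sqrt{m/\Lambda(\delta)}$. With optimal weights and suitable parameters, \eqref{albista} has no false positives and satisfies $\max_t\|x^{(j)}[t]-x[t]\|_2\le M(1-\epsilon/2)^j$ for every $s$-block-sparse $x$ whose blocks have norm at most $M$.
\item[(b)] Let $s\ge3\sqrt{m/((1-\delta)\log n)}$. There is such a signal $x\neq0$ on which \eqref{albista} with $B=B_F$, for any step sizes and thresholds, either stays at zero or produces a false positive.
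\end{enumerate}
\end{theorem}
Part (a) is the argument of \cite{ALISTA,HJM} combined with Theorem \ref{main}. Part (b) does not exclude convergence with false positives along the way.

\subsection{Image and Walsh--Hadamard Case}
Convolutions, characters and spectra are defined in the same way on any finite abelian group of order $n$.

\begin{theorem}\label{groups}
Theorems \ref{main} and \ref{network} remain true on $\Z_{n_1}\times\dots\times\Z_{n_p}$ with $p$ fixed, and on $\Z_2^\nu$ with $\nu\to\infty$.
\end{theorem}

\section{Computing Nearly Optimal Weights}
We now construct the weights behind Theorem \ref{main}, together with dual vectors which show that they cannot be improved. For a class $c$ let $\chi_c=\sum_{\omega\in c}\chi_\omega$. We put
\[
\sigma=\sqrt{\delta(1-\delta)},\qquad \theta=\frac1{\sigma\sqrt n},\qquad W=\frac{P-\delta I}\sigma,\qquad X_c=\theta(\one_{c\subset\Omega}-\delta)\chi_c,\qquad g=\sqrt n\,We_0=\sum_cX_c .
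\]
The vectors $X_c$ are independent and centered, with $\|X_c\|_\infty\le2\theta=o(1/\sqrt{\log n})$. Orthogonality of characters gives
\begin{equation}\label{cov}
\E g(t)g(t')=\one_{t=t'}+\one_{t=-t'}+\mathcal O(1/n).
\end{equation}
So the entries of $g$ have variance close to one on $N=\{t:2t\ne0\}$. They are the rescaled sidelobes of the closed form:
\begin{equation}\label{fF}
f_F(t)=\frac{\sigma\sqrt n}{|\Omega|}\,g(t)=(1+o_P(1))\sqrt{\frac{1-\delta}m}\,g(t),\qquad t\ne0 .
\end{equation}

\subsection{Upper and Lower Certificates}
Both bounds on \eqref{lp} will come from vectors which meet their spectral constraints only approximately.

\begin{lemma}\label{cert}
Let $A>0$ and $u,w,r\in\R^n$.
\begin{enumerate}
\item[(a)] If $\Delta=\|P(Ae_0-u)\|_2$, then $\mu_*(\Omega)\,(\|u\|_1+\sqrt n\Delta)\ge A-|u(0)|-\Delta$.
\item[(b)] Let $\Omega\supset\Omega_0\cup\Omega'$, $Ae_0+w-r\in V_{\Omega_0}$ and $\|w\|_\infty\le\lambda$. If $\zeta=\min_{q\in V_{\Omega'}}\|r-q\|_\infty$ and $\lambda+\zeta<A$, then $\mu_*(\Omega)\le(\lambda+\zeta)/(A-\lambda-\zeta)$.
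\end{enumerate}
\end{lemma}
In (b) the set $\Omega'$ is a small reserve of frequencies. The next lemma shows that a random reserve can cancel, in the uniform norm, any error which is small on average. Its proof alternates filtering and clipping and uses fresh frequencies in each round, as in the golfing scheme of Gross \cite{Gross}.

\begin{lemma}\label{correct}
Let $r\in\R^n$ be fixed and let $\Omega'$ be a random spectrum of density $\beta$. With an absolute constant $C$,
\[
\E\min_{q\in V_{\Omega'}}\|r-q\|_\infty\le C\log(e/\beta)\,\varrho(r),\qquad\text{where}\quad \varrho(r)=\frac{\|r\|_2}{\sqrt{\beta n}}+\frac{\|r\|_1}{\beta n}.
\]
\end{lemma}

\subsection{Proportional Case}
Let $\delta\to\delta_0\in(0,1)$, and let $\tau,\ell,\sigma_0$ be the values which belong to $\delta_0$. We run the data-free iteration
\begin{equation}\label{iter}
h^{(0)}=g,\qquad h^{(j+1)}=ag+W\phi(h^{(j)}),\qquad \phi(z)=\frac{\delta_0z-\eta_\tau(z)}{\sigma_0},\qquad a=\frac{\sqrt{\tau\ell}}{\sigma_0}.
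\end{equation}
It splits into the two certificates: the clipped part of an iterate gives the sidelobes, and the thresholded part gives the dual vector.

\begin{lemma}\label{amp}
Let $A=\sqrt{n\tau\ell}$. For every $\epsilon>0$ there is a $j$, independent of $n$, such that w.h.p.\ $h=h^{(j)}$ satisfies
\begin{align*}
\|P(Ae_0-\eta_\tau(h))\|_2&\le\epsilon\sqrt n, & \|\eta_\tau(h)\|_1&\le(\ell+\epsilon)n,\\
\|(I-P)(Ae_0+h-\eta_\tau(h))\|_2&\le\epsilon\sqrt n, & |h(0)|&\le\epsilon\sqrt n .
\end{align*}
\end{lemma}
The iteration \eqref{iter} has the form of orthogonal approximate message passing (AMP) \cite{MP}. Using AMP to solve a random convex program goes back to Bayati and Montanari \cite{BM}, and our convergence argument is that of Bolthausen \cite{Bolt}. Dudeja, Lu and Sen \cite{DLS} analyze such iterations for matrices conjugated by random signs, and Gorini et al.\ \cite{GJKP} for punctured deterministic matrices started from a constant or independent vector. Our matrix is circulant and the iteration is driven by one of its own columns. We therefore prove the Gaussian limit directly. For $\delta=1/2$ and odd $n$, the tree expansion that we use is developed in \cite{CHH}.

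\subsection{Strongly Compressive Case}
If $\delta\to0$, it is enough to clip $g$ once, slightly above $\sqrt{2\log(1/\delta)}$, and to apply Lemma \ref{correct}. The dual vector is a truncation of the Riesz product
\[
R(t)=\prod_c\big(1+\lambda X_c(t)\big),
\]
whose mass sits where $g\approx\lambda$. The next lemma makes this precise. It also yields the maximum of $g$, a statement of Salem--Zygmund type \cite{SZ}.

\begin{lemma}\label{riesz}
Let Assumption \ref{ass} hold and fix $\epsilon\in(0,1)$. Let $\lambda\to\infty$ in such a way that $H=e^{(1+\epsilon)\lambda^2/2}=o(n)$, and put
\[
J=\{t\in N:\ R(t)\le H/2,\ |g(t)-\lambda|\le\epsilon\lambda\}.
\]
Then $\sum_{t\in J}R(t)=(1+o_P(1))n$ and $\sum_{t\in N\setminus J}R(t)=\mathcal O_P(n/\lambda^2)$. In particular $|J|\ge n/H$ w.h.p.
\end{lemma}
Both upper bounds are constructive. Given $\Omega$, the subsets used in the proofs can be drawn from their conditional distribution. The iteration \eqref{iter} takes a bounded number of steps and Lemma \ref{correct} takes $\lceil\log_2n\rceil$. So for fixed $\epsilon$, and $\delta$ fixed or tending to zero, $\mathcal O(\log n)$ FFTs produce weights of coherence at most $(1+\epsilon)\mu_*$ with probability at least $1-\epsilon-o(1)$.

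\section{Numerical Example}
We report no new simulations, but an experiment in \cite[Section 2.3]{JKN} provides a test. There, random rows of the Hadamard matrix of order $n=2048$ are added to a matrix $A_m$ until $\min_Y\max_{i,j}|(I-Y^TA_m)_{ij}|<1/(2s)$. By rescaling $f$ in \eqref{lp}, the left-hand side equals $\mu_*/(1+\mu_*)$. Theorem \ref{groups} therefore suggests that the process stops near the solution of
\[
m=(2s-1)^2\Lambda(m/n).
\]
Table \ref{tab} compares the two, with no fitted parameter. For $s=10$ the six runs of \cite{JKN} stopped between $662$ and $680$.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
$s$ & 2 & 4 & 6 & 8 & 10\\ \hline\hline
Rows in the best of six runs of \cite{JKN} & 58 & 197 & 343 & 512 & 662\\
Asymptotic formula, rounded up & 57 & 197 & 357 & 518 & 670
\end{tabular}
\caption{Number of random Hadamard rows needed to certify sparsity $s$.}\label{tab}
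\end{table}

\section{Conclusion}
We determined the generalized mutual block-coherence of a convolution with random spectrum, and the coherence of its closed-form weights, to leading order and for any number of measurement vectors. The two agree only under extreme compression. At a fixed rate, better weights enlarge the range of recovery without false positives by a factor of order $\sqrt{\log n}$. They remain convolutional, need no training data and can be computed in nearly linear time. Our proof gives no rate of convergence in Theorem \ref{main}, and we have not studied the average error of the trained networks.

\begin{appendices}

\section{Proofs of Lemmas \ref{reduction}, \ref{cert} and \ref{correct}}
\begin{proof}[Proof of Lemma \ref{reduction}]
The range of $K^T$ is $V_\Omega$. For any feasible $B$, the vector $f(t)=(B[0]^TD[t])_{11}$ is a linear combination of the rows of $K$. It satisfies $f(0)=1$ and $|f(t)|\le\|B[0]^TD[t]\|_2$, so $d\tilde\mu_b\ge\mu_*$. Conversely, write a feasible $f$ as $K^Tb$. Column $t$ of $\mathrm{circ}(b)$ and column $t'$ of $K$ have inner product $f(t'-t)$. This gives the second claim and the reverse inequality.
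\end{proof}

\begin{proof}[Proof of Lemma \ref{cert}]
(a) A minimizer $f$ of \eqref{lp} has $\|f\|_2\le1+\sqrt n\mu_*$. Hence
\[
A=\langle f,u\rangle+\langle f,P(Ae_0-u)\rangle\le|u(0)|+\mu_*\|u\|_1+(1+\sqrt n\mu_*)\Delta .
\]
(b) For the best $q$, the vector $Ae_0+w-r+q$ lies in $V_\Omega$ and differs from $Ae_0$ by at most $\lambda+\zeta$ in each entry. We divide it by its value at $0$.
\end{proof}

A union of independent random spectra is a random spectrum whose density is at most the sum of the densities. It can therefore be coupled to lie inside a random spectrum whose density is at least that sum. We use this below and in Appendix \ref{app:main}.

\begin{proof}[Proof of Lemma \ref{correct}]
For $1\le j\le j_0=\lceil\log_2n\rceil$ let $\Omega_j\subset\Omega'$ be independent random spectra of densities $\beta_j=2^{-j}\beta$, with projections $P_j$. Starting from $r_0=r$, define
\[
q_j=\beta_j^{-1}P_jr_{j-1},\qquad \kappa_j=2^{j+1}\varrho(r_{j-1}),\qquad \lambda_j=\kappa_j\big(\log(1/\beta)+2j+10\big),\qquad r_j=\eta_{\lambda_j}(r_{j-1}-q_j).
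\]
Condition on $r_{j-1}$, which we may assume to be non-zero. An entry
\[
z=(r_{j-1}-q_j)(t)=\frac1n\sum_\omega\big(1-\beta_j^{-1}\one_{\omega\in\Omega_j}\big)\hat r_{j-1}(\omega)\chi_\omega(t)
\]
is a sum over classes of independent centered real variables. Each is bounded by $2\|r_{j-1}\|_1/(\beta_jn)\le\kappa_j$. By Parseval's identity their total variance is at most $2\|r_{j-1}\|_2^2/(\beta_jn)\le\kappa_j^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{\pm z/\kappa_j}\le e$ and $\Prob(|z|>\kappa_jx)\le6e^{-x}$. Integrating this tail gives
\[
\E\|r_j\|_1\le6\kappa_j\beta ne^{-2j-10},\qquad \E\|r_j\|_2^2\le12\kappa_j^2\beta ne^{-2j-10}.
\]
Hence $\E\varrho(r_j)\le10\kappa_je^{-j-5}\le\varrho(r_{j-1})/4$, and without conditioning $\E\varrho(r_j)\le4^{-j}\varrho(r)$.

Now $\|r_{j-1}-q_j-r_j\|_\infty\le\lambda_j$ and $\|r_{j_0}\|_\infty\le\sqrt n\varrho(r_{j_0})$. So $q=\sum_jq_j\in V_{\Omega'}$ satisfies
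\[
\E\|r-q\|_\infty\le\varrho(r)\Big(\sqrt n\,4^{-j_0}+8\sum_{j\ge1}2^{-j}\big(\log(1/\beta)+2j+10\big)\Big)\le C\log(e/\beta)\varrho(r).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{amp}}\label{app:amp}
We have $W\chi_\omega=\xi_\omega\chi_\omega$ with $\xi_\omega=(\one_{\omega\in\Omega}-\delta)/\sigma$. These variables are centered, uniformly bounded, of variance one, and independent for different classes.

We use the following form of the fourth moment theorem. Consider finitely many homogeneous multilinear forms of fixed degrees in such variables, with converging covariances. Suppose that the coefficients of the linear forms tend to zero uniformly. For the other forms, suppose that every flattening $M$ of the symmetric coefficient tensor into a matrix satisfies $\|M\|_2\to0$. Then the forms converge jointly to a centered Gaussian vector. For Gaussian variables this is \cite{NP,PT}, because the contractions have norm $\|MM^T\|_F\le\|M\|_2\|M\|_F$. The general case follows from the invariance principle \cite{MOO,NPR}, because the influences are, up to constants, diagonal entries of a matrix $MM^T$. By hypercontractivity \cite{MOO}, a bound on the second moment of such a form also bounds each higher moment.

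We also use that a fixed homogeneous integer linear system has $\mathcal O(n^k)$ solutions in $\Z_n$ if its rational solution space has dimension $k$. This follows from the Smith normal form.

\begin{proof}
\textbf{Step 1: Trees.} A \emph{forest} is a finite non-empty list of trees. A \emph{tree} is either a single edge, called a leaf, or a root edge placed on top of a forest $F$ of at least two trees. In the second case we call it $F^+$.

A \emph{labeling} of a forest gives each edge $e$ a label $\omega_e$, which is arbitrary for a leaf and is otherwise the sum of the labels directly below $e$. Let $L=L(F)$ be the number of leaves and $\omega_F$ the sum of their labels. A labeling in $\Z_n$ is \emph{proper} if $2\omega_e\ne0$ for all $e$ and $\omega_e\ne\pm\omega_{e'}$ for all $e\ne e'$. Different edges lie above different sets of leaves, so only $\mathcal O(n^{L-1})$ of the $n^L$ labelings are improper. Define the real vector
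\[
Y_F=n^{-L/2}\sum_{\omega\text{ proper}}\chi_{\omega_F}\prod_e\xi_{\omega_e}.
\]
Each monomial in $\xi$ comes from $\mathcal O(1)$ labelings. So any part of this sum which uses $Q$ labelings has entries of second moment $\mathcal O(Qn^{-L})$. In particular each moment of $Y_F(t)$ is bounded uniformly in $t$ and $n$. For a single leaf, $Y_F=g+\mathcal O(n^{-1/2})$.

Let $U_F$ be the space of rational labelings, which has dimension $L$. Split the edges of a tree $T$ into two non-empty sets, and let $U_1,U_2\subset U_T$ consist of the labelings supported on the first and on the second set. We claim that
\begin{equation}\label{indec}
\dim U_1+\dim U_2\le L-1 .
\end{equation}
Otherwise $U_T=U_1\oplus U_2$. The indicator of a path from a leaf to the root is a labeling, and any labeling supported on this path is constant along it. So each such path would lie in one of the two sets. This is impossible, because the paths share the root and cover all edges.

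\textbf{Step 2: Covariances.} Let $t,t'\in N$. Proper labelings $\omega$ of $F$ and $\omega'$ of $F'$ contribute to $\E Y_F(t)\overline{Y_{F'}(t')}$ only if they use the same classes. Then $\omega'=\pi\omega$ for a unique signed bijection $\pi$ between the edge sets. If $\pi U_F\ne U_{F'}$, the intersection of these spaces has dimension less than $(L(F)+L(F'))/2$, and $\pi$ contributes $\mathcal O(n^{-1/2})$. If $\pi U_F=U_{F'}$, we call $\pi$ an isomorphism. Labelings in $\Z_n$ lift to $\Z$, so an isomorphism is also a bijection between the labelings in $\Z_n$. It contributes
\begin{equation}\label{charsum}
n^{-L}\sum_{\omega}\chi_{\omega_F}(t)\,\overline{\chi_{(\pi\omega)_{F'}}(t')}+\mathcal O(1/n),
\end{equation}
where the sum runs over all labelings.

For two trees $T,T'$ we have $(\pi\omega)_{T'}=\pm\omega_e$ for some edge $e$ of $T$. If $e$ is not the root, then summing over the label of a leaf which is not below or equal to $e$ gives zero, because $t\ne0$. If $e$ is the root, the normalized sum is $\one_{t=\pm t'}$ with the same sign. Hence, uniformly,
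\[
\E Y_T(t)Y_{T'}(t)\to\Sigma(T,T'),\qquad \E Y_T(t)Y_{T'}(t')\to0\quad\text{for }t\ne\pm t',
\]
where $\Sigma(T,T')$ counts the isomorphisms which send root to root with positive sign.

For $F=F'=(T_1,\dots,T_q)$ we have $U_F=\bigoplus_iU_{T_i}$. By \eqref{indec}, neither an isomorphism nor its inverse can distribute the edges of one tree over several trees. So it permutes the trees, and \eqref{charsum} factorizes. This gives
\begin{equation}\label{perm}
\E Y_F(t)^2\to\operatorname{per}\big(\Sigma(T_i,T_j)\big)_{i,j\le q}.
\end{equation}

\textbf{Step 3: Gaussian limit.} For a splitting as in \eqref{indec}, consider the matrix whose rows and columns are indexed by the labels on the two sets of edges, with entry $n^{-L/2}$ if together they form a labeling and $0$ otherwise. Its rows have $\mathcal O(n^{\dim U_2})$ non-zero entries and its columns have $\mathcal O(n^{\dim U_1})$. By the Schur test and \eqref{indec}, its norm is $\mathcal O(n^{-1/2})$. Every flattening of the coefficient tensor of $Y_T(t)$ is dominated entrywise by a bounded sum of submatrices of such matrices, one for each ordering of the edges and choice of signs.

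The fourth moment theorem therefore applies along any sequence $t,t'\in N$ with $t\ne\pm t'$. For finitely many trees, $(Y_T(t))_T$ and $(Y_T(t'))_T$ converge to independent copies of a centered Gaussian vector $(Z_T)_T$ with covariance $\Sigma$. Only $\mathcal O(n)$ pairs $(t,t')$ are excluded, and all moments are bounded. Computing mean and variance, we obtain
\begin{equation}\label{lln}
\frac1n\sum_t\Phi\big((Y_T(t))_T\big)\to\E\Phi\big((Z_T)_T\big)\quad\text{in }L^2
\end{equation}
for every continuous $\Phi$ of polynomial growth.

\textbf{Step 4: Products and the action of $W$.} For sequences of random vectors put $\|u\|_*^2=\limsup\frac1n\E\|u\|_2^2$, and $[u,u']=\lim\frac1n\E\langle u,u'\rangle$ when the limit exists.

Let $F=(T_1,\dots,T_q)$ with $q\ge2$. Let $Q_F$ be the entrywise Wick product of $Y_{T_1},\dots,Y_{T_q}$ with respect to $\Sigma$, which is the ordinary product plus a linear combination of products with fewer factors. Every monomial of $Q_F(t)-Y_F(t)$ involves fewer distinct classes than $F$ has edges, so this difference is orthogonal to $Y_F(t)$. By Step 3, $\E Q_F(t)^2$ tends to the second moment of the Gaussian Wick product, which is the permanent in \eqref{perm}. Thus $\E(Q_F(t)-Y_F(t))^2\to0$ uniformly on $N$, and
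\begin{equation}\label{wick}
\|Q_F-Y_F\|_*=0 .
\end{equation}

Next let $\tilde Y_F=\sum_\omega z_{F,\omega}\chi_\omega$ be the part of $Y_F$ which comes from labelings that remain proper on $F^+$. Only $\mathcal O(n^{L-1})$ labelings are dropped, so $\|Y_F-\tilde Y_F\|_*=0$. By construction $W\tilde Y_F=Y_{F^+}$, and $z_{F,\omega}$ does not involve $\xi_\omega$. Parseval's identity and $\E\xi_\omega^2=1$ give $\E\langle W\tilde Y_F,W\tilde Y_{F'}\rangle=\E\langle\tilde Y_F,\tilde Y_{F'}\rangle$. Since $\|W\|_2$ is bounded, we conclude that
\begin{equation}\label{graft}
\|WY_F-Y_{F^+}\|_*=0,\qquad [WY_F,WY_{F'}]=[Y_F,Y_{F'}],\qquad [WY_F,g]=0 .
\end{equation}
The last identity holds because $Y_{F^+}$ and $g$ have different degrees.

\textbf{Step 5: State evolution.} Let $\mathcal G$ be the $\|\cdot\|_*$-closure of the span of the $Y_T$, where $T$ runs over all trees. It contains $g$, and $[\cdot,\cdot]$ is defined on it. Two properties pass from the span to $\mathcal G$ by approximation. First, $\E u(0)^2/n\to0$. Second, by \eqref{lln}, for Lipschitz functions $\psi_1,\psi_2$,
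\begin{equation}\label{lip}
\tfrac1n\langle\psi_1(u_1),\psi_2(u_2)\rangle\to\E\psi_1(Z_1)\psi_2(Z_2)\quad\text{in }L^1,
\end{equation}
where $(Z_1,Z_2)$ is centered Gaussian with covariances $[u_i,u_j]$.

The function $\phi$ is odd. Since $\E Z\eta_\tau(Z)=\Prob(|Z|>\tau)=\delta_0$, it also satisfies $\E Z\phi(Z)=0$. So its expansion in orthonormal Hermite polynomials is $\phi=\sum_{q\ge2}c_q\mathrm{He}_q$.

Let $u\in\mathcal G$ with $[u,u]=1$. Approximate $u$ by a finite combination $v$ of the $Y_T$ with $[v,v]=1$, and $\phi$ by a partial sum $p$ of its expansion. By \eqref{lln},
\[
\|\phi(u)-p(v)\|_*\le\mathrm{Lip}(\phi)\|u-v\|_*+\big(\E(\phi(Z)-p(Z))^2\big)^{1/2}.
\]
By multilinearity of Wick products, $p(v)$ is a linear combination of the $Q_F$. By \eqref{wick}, $\phi(u)$ thus lies in the closed span of the $Y_F$ with at least two trees. Now \eqref{graft} and \eqref{lip} show that, for $u_1,u_2\in\mathcal G$ with $[u_i,u_i]=1$,
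\begin{equation}\label{se}
W\phi(u_i)\in\mathcal G,\qquad[W\phi(u_i),g]=0,\qquad[W\phi(u_1),W\phi(u_2)]=\sum_qc_q^2\,[u_1,u_2]^q .
\end{equation}

\textbf{Step 6: Convergence.} From $\E\eta_\tau(Z)^2=\delta_0-\tau\ell$ we get
\[
\sum_qc_q^2=\frac{\delta_0-\tau\ell-\delta_0^2}{\sigma_0^2}=1-a^2,\qquad
\sum_qqc_q^2=\E\phi'(Z)^2=\frac{\delta_0^2(1-\delta_0)+(1-\delta_0)^2\delta_0}{\sigma_0^2}=1 .
\]
By \eqref{se} and induction, $h^{(j)}\in\mathcal G$ and $[h^{(j)},h^{(j)}]=1$. The numbers $\rho_j=[h^{(j)},h^{(j+1)}]$ satisfy $\rho_0=a$ and $\rho_{j+1}=\Gamma(\rho_j)$, where $\Gamma(\rho)=a^2+\sum_qc_q^2\rho^q$. On $[0,1]$ this function is increasing and strictly convex, with $\Gamma(1)=\Gamma'(1)=1$. Hence $\rho<\Gamma(\rho)<1$ on $[0,1)$, and $\rho_j\to1$.

Choose $j$ with $2(1-\rho_j)<\epsilon^2$. Put $h=h^{(j)}$, $v=Ae_0-\eta_\tau(h)$ and
\[
z=\sigma_0^{-2}(P-\delta_0I)(v+\delta_0h)-h .
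\]
We have $h^{(j+1)}=\sigma_0^{-1}W(v+\delta_0h)$ and $\delta\to\delta_0$. So $z$ differs from $h^{(j+1)}-h^{(j)}$ by $o_P(\sqrt n)$ in norm, and \eqref{lip} gives $\|z\|_2\le\epsilon\sqrt n$ w.h.p. Applying $P$ and $I-P$ to the definition of $z$ yields
\[
Pv=\delta_0Pz,\qquad (I-P)(v+h)=-(1-\delta_0)(I-P)z .
\]
This proves the two bounds on the $\ell_2$-norms. The other two follow from \eqref{lip} and $\E h(0)^2/n\to0$.
\end{proof}

\section{Proof of Lemma \ref{riesz}}
\begin{proof}
We have $\lambda=\mathcal O(\sqrt{\log n})$, so $\lambda\theta\to0$ and all factors of $R(t)$ are positive for large $n$. Since $\E R(t)=1$, we may use $R(t)$ as the density of a probability measure $\Prob_t$, under which the $X_c$ are still independent. For $t\in N$, \eqref{cov} and the expansion $(1+x)\log(1+x)=x+x^2/2+\mathcal O(|x|^3)$ give
\[
\E_tg(t)=(1+o(1))\lambda,\quad \operatorname{Var}_tg(t)=\mathcal O(1),\quad \E_t\log R(t)=(1+o(1))\frac{\lambda^2}2,\quad \operatorname{Var}_t\log R(t)=\mathcal O(\lambda^2).
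\]
By Chebyshev's inequality, $\E R(t)\one_{t\notin J}=\Prob_t(t\notin J)=\mathcal O(\lambda^{-2})$ uniformly on $N$. This proves the second claim and shows that $\E\sum_JR=(1-o(1))n$.

For $t\ne\pm t'$, \eqref{cov} gives
\[
\E R(t)R(t')=\prod_c\big(1+\lambda^2\E X_c(t)X_c(t')\big)\le e^{\lambda^2\E g(t)g(t')}=1+o(1).
\]
The pairs $t=\pm t'$ contribute at most $nH=o(n^2)$ to $\E(\sum_JR)^2$. So $\sum_JR$ has variance $o(n^2)$, which proves the first claim. Finally, $|J|\ge(2/H)\sum_JR$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}
\begin{proof}
By \eqref{cov}, the entries of $g$ outside $N$ are $\mathcal O_P(1)$. For $t\in N$, Bernstein's inequality gives
\begin{equation}\label{bern}
\Prob(|g(t)|>x)\le2\exp\Big(-\frac{x^2}{2+\mathcal O(1/n)+4\theta x/3}\Big).
\end{equation}

\textbf{Step 1: The closed form.} A union bound in \eqref{bern} shows that $\|g\|_\infty\le(1+\epsilon)\sqrt{2\log n}$ w.h.p. Lemma \ref{riesz} with $\lambda=(1-\epsilon)\sqrt{2\log n}$ has $H\le n^{1-\epsilon}$. It shows that $\max_Ng\ge(1-\epsilon)^2\sqrt{2\log n}$ w.h.p. The formula for $\mu_F$ now follows from \eqref{fF}.

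For $\mu_*$ we may pass to subsequences and assume that $\delta\to\delta_0\in[0,1)$.

\textbf{Step 2: The case $\delta_0>0$.} We must show that $\sqrt n\mu_*\to\sqrt{\tau/\ell}$ in probability. Lemma \ref{amp} and Lemma \ref{cert}(a) with $u=\eta_\tau(h)$ give, w.h.p.,
\[
\sqrt n\,\mu_*\ge\frac{\sqrt{\tau\ell}-2\epsilon}{\ell+2\epsilon}.
\]
For the upper bound fix $0<\beta<\delta_0$. Let $\Omega_0,\Omega'\subset\Omega$ be independent random spectra of densities $\delta-\beta$ and $\beta$. Apply Lemma \ref{amp} to $\Omega_0$, with projection $P_0$ and constants $\tau_\beta,\ell_\beta$. Put $w=h-\eta_{\tau_\beta}(h)$ and $r=(I-P_0)(Ae_0+w)$. Then $Ae_0+w-r\in V_{\Omega_0}$ and $\|w\|_\infty\le\tau_\beta$, and w.h.p.\ $\varrho(r)\le2\epsilon/\beta$.

The vector $r$ is independent of $\Omega'$. By Lemma \ref{correct} and Markov's inequality, the distance $\zeta$ in Lemma \ref{cert}(b) is at most $\sqrt\epsilon$ with probability at least $1-C_\beta\sqrt\epsilon-o(1)$. In that case
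\[
\sqrt n\,\mu_*\le\frac{\tau_\beta+\sqrt\epsilon}{\sqrt{\tau_\beta\ell_\beta}}+o(1).
\]
We let $\epsilon\to0$ and then $\beta\to0$.

\textbf{Step 3: Upper bound for $\delta_0=0$.} Fix $\epsilon\in(0,1)$. Let $\Omega_0,\Omega'\subset\Omega$ be independent, of densities $(1-\epsilon)\delta$ and $\beta=\epsilon\delta$. In this step $g$ is formed from $\Omega_0$. By its definition, $Ae_0+g\in V_{\Omega_0}$ for some $A\ge\sqrt{(1-\epsilon)m}$. Put
\[
\lambda=(1+\epsilon)\sqrt{2\log(1/\delta)},\qquad r=-\eta_\lambda(g)\one_N,\qquad w=g+r .
\]
W.h.p.\ $\|w\|_\infty\le\lambda$. Since $\lambda\theta\to0$, the bound \eqref{bern} is at most $2e^{-(1-o(1))\lambda x/2}$ for all $x\ge\lambda$. Integration gives $\E\|r\|_1+\E\|r\|_2^2=\mathcal O(n\delta^{1+2\epsilon})$, and therefore $\E\varrho(r)=\mathcal O(\delta^\epsilon)$. By Lemma \ref{correct}, $\E\zeta=\mathcal O(\delta^\epsilon\log(1/\delta))\to0$. As $\lambda=o(\sqrt m)$, Lemma \ref{cert}(b) yields
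\[
\mu_*\le(1+o_P(1))\frac{\lambda}{\sqrt{(1-\epsilon)m}} .
\]

\textbf{Step 4: Lower bound for $\delta_0=0$.} Apply Lemma \ref{riesz} to $\Omega$ with $\lambda=(1-\epsilon)\sqrt{2\log(1/\delta)}$. Then $\delta H\le\delta^\epsilon\to0$. Put
\[
u=\min(R,H)\one_N,\qquad A=\lambda\theta\|u\|_1=\lambda\theta\,\hat u(0).
\]
The vector $u$ is even and non-negative, with $u(0)=0$, $\|u\|_1=(1+o_P(1))n$ and $\E\|u\|_2^2\le nH$. We claim that
\begin{equation}\label{flat}
\Delta^2=\|P(Ae_0-u)\|_2^2=\frac1n\sum_{\omega\in\Omega}|\hat u(\omega)-A|^2=o_P(n).
\end{equation}
Since $\delta\to0$, w.h.p.\ all classes in $\Omega$ have two elements. For $c=\{\omega,-\omega\}$ let $R_\omega$ and $u_\omega$ be the vectors obtained from the spectrum $\Omega\setminus c$. If $\omega\in\Omega$, then
\[
R=R_\omega\Big(1+\frac{\lambda\theta\chi_c}{1-\lambda\theta\delta\chi_c}\Big).
\]
On $J$, neither $R$ nor $R_\omega$ is truncated when $n$ is large. On $N\setminus J$ we use $|u-u_\omega|\le|R-R_\omega|$. Hence, uniformly in $\omega\in\Omega$,
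\[
\|u-u_\omega(1+\lambda\theta\chi_c)\|_1\le\mathcal O(\lambda^2\theta^2\delta)\sum_JR+\mathcal O(\lambda\theta)\sum_{N\setminus J}R=o_P(\theta n).
\]
Taking Fourier coefficients at $\omega$ and at $0$, we find
\begin{equation}\label{loo}
\begin{aligned}
\hat u(\omega)&=\hat u_\omega(\omega)+\lambda\theta\big(\hat u_\omega(0)+\hat u_\omega(2\omega)\big)+o_P(\theta n),\\
\hat u(0)&=\hat u_\omega(0)+2\lambda\theta\,\hat u_\omega(\omega)+o_P(\theta n).
\end{aligned}
\end{equation}
As $\lambda\theta\to0$, it follows that $|\hat u(\omega)-A|\le|\hat u_\omega(\omega)|+|\hat u_\omega(2\omega)|+o_P(\theta n)$.

The vector $u_\omega$ is independent of the event $\omega\in\Omega$, and it equals $u$ on the complement of that event. So for $i=1,2$,
\[
\E\,\frac1n\sum_{\omega\in\Omega}|\hat u_\omega(i\omega)|^2=\frac\delta{1-\delta}\,\E\,\frac1n\sum_{\omega\notin\Omega}|\hat u(i\omega)|^2=\mathcal O(\delta\,\E\|u\|_2^2)=\mathcal O(\delta nH)=o(n).
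\]
The remainder contributes $o_P(|\Omega|\theta^2n)=o_P(n)$ to $\Delta^2$. This proves \eqref{flat}. Since $A/\sqrt n\to\infty$ in probability, Lemma \ref{cert}(a) gives
\[
\mu_*\ge(1-o_P(1))\lambda\theta=(1-o_P(1))\frac\lambda{\sqrt m}.
\]
We let $\epsilon\to0$ in Steps 3 and 4 and recall that $\Lambda(\delta)\sim2\log(1/\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{worst}]
The vector $f_F$ has the least $\ell_2$-norm among the feasible vectors in \eqref{lp}. Hence $\mu_F^2\le\|f_F\|_2^2-1\le(n-1)\mu_*^2$.

Now let $\Omega$ be the union of the band $\{|\omega|\le n/4\}$ and a random spectrum of density $1/2$. Enlarging a spectrum cannot increase $\mu_*$, so $\sqrt n\mu_*\le\sqrt{2\Lambda(1/2)}+o_P(1)$, and $\sqrt{2\Lambda(1/2)}<1.51$. By the law of large numbers,
\[
f_F(1)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\cos\frac{2\pi\omega}n\to\frac43\Big(\frac1\pi-\frac1{2\pi}\Big)=\frac2{3\pi}>0.21 .\qedhere
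\]
\end{proof}

\section{Proof of Theorem \ref{network}}
\begin{proof}
(a) By Theorem \ref{main}, w.h.p.\ $(2s-1)\mu_*\le1-\epsilon/2$. Put $E_j=M((2s-1)\mu_*)^j$, $\gamma^{(j)}=1$ and $\alpha^{(j)}=s\mu_*E_j$. Suppose that $x^{(j)}$ has no false positives and that all its block errors are at most $E_j$, as is true for $j=0$. Outside the support, the blocks entering the threshold have norm at most $s\mu_*E_j$ and are set to zero. On the support, the new error is at most $(s-1)\mu_*E_j+\alpha^{(j)}=E_{j+1}$.

(b) Write $B_F^TD=(I+G)\otimes I_d$ with $G=\frac n{|\Omega|}P-I$. Apply Lemma \ref{riesz} with $\lambda=\frac12\sqrt{\log n}$ and $0.01$ in place of $\epsilon$. Together with \eqref{fF} and Theorem \ref{main}, it shows that w.h.p.
\[
|J|\ge n^{0.87},\qquad \min_{t\in J}G_{0t}\ge0.49\sqrt{\frac{(1-\delta)\log n}m},\qquad \max_{t,t'}|G_{tt'}|=\mathcal O\Big(\sqrt{\frac{\log n}n}\Big),\qquad\|G\|_2=\mathcal O(1).
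\]
Fix such a spectrum and put $s_0=2.5\sqrt{m/((1-\delta)\log n)}$. Let $S$ contain each point of $J$ independently with probability $p=s_0/|J|$. Then $0\notin S$, and w.h.p.\ $|S|\le s$.

Each entry of $G\one_S$ is a sum of independent terms whose sizes and total variance are $\mathcal O(\sqrt{\log n/n})$. By Bernstein's inequality and a union bound, w.h.p.\ $\|G\one_S-pG\one_J\|_\infty\le0.01$. We have $(pG\one_J)(0)\ge1.225$. Since $\|G\|_2=\mathcal O(1)$, only $\mathcal O(p^2|J|)$ entries of $pG\one_J$ exceed $0.1$ in modulus. The set $S$ contains one of their positions with probability $\mathcal O(p^3|J|)=\mathcal O(n^{1.5-1.74})$.

Hence there is an $S$ with $|S|\le s$ for which $z=(I+G)\one_S$ satisfies
\[
z(0)\ge1.21,\qquad |z(t)|\le1.11\quad\text{for all }t\in S .
\]
Take $x=\one_S\otimes v$ with $\|v\|_2=M$. As long as $x^{(j)}=0$, the next iterate is $\eta_{\alpha^{(j)}}(\gamma^{(j)}z\otimes v)$. If a block in $S$ survives this threshold, then so does block $0$. So the first non-zero iterate, if there is one, has a block outside $S$.
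\end{proof}

\section{Proof of Theorem \ref{groups}}
\begin{proof}
The proofs of the lemmas and of Theorems \ref{main} and \ref{network} use three properties of the group and its dual:
\begin{itemize}
\item the characters are orthogonal,
\item the kernel of $t\mapsto2t$ has bounded size,
\item a fixed homogeneous integer system with a $k$-dimensional rational solution space has $\mathcal O(n^k)$ solutions.
\end{itemize}
All three hold for a product of $p$ cyclic groups, with constants depending on $p$. Labelings are lifted to $\Z$ in each coordinate.

On $\Z_2^\nu$ every class is a single frequency, and we make the following changes. We put $N=\{t\ne0\}$. Equation \eqref{cov} becomes $\E g(t)g(t')=\one_{t=t'}$, which is all that Lemma \ref{riesz} and \eqref{bern} need.

In Appendix \ref{app:amp} a labeling is called proper if its labels are distinct, the bijections $\pi$ carry no signs, and $U_F$ is taken over $\mathbb F_2$. A labeling in $\Z_2^\nu$ is then a $\nu$-tuple of elements of $U_F$, so a subspace of dimension $k$ accounts for exactly $n^k$ labelings. This replaces the Smith normal form and the lifting to $\Z$. The proof of \eqref{indec} is valid over any field. In \eqref{charsum} an isomorphism of trees contributes $\one_{t=t'}$ if it preserves the root and zero otherwise, so $\Sigma$ counts the isomorphisms which preserve the root. The rest of that appendix is unchanged.

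Finally, in Step 4 of Appendix \ref{app:main} we have $\chi_c=\chi_\omega$ and $\chi_\omega^2=1$, and no class has to be excluded. In \eqref{loo} the term $\hat u_\omega(2\omega)$ and the factor $2$ disappear. The bound on $|\hat u(\omega)-A|$ then holds without the term at $2\omega$, and only the case $i=1$ is needed.
\end{proof}

\end{appendices}
\end{document}
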